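\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\At}{\mathrm{At}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sig}{\mathrm{sigmoid}}

\begin{document}
\title{Asymptotic probabilities to all orders in scaled and unscaled relational logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Statistical relational models are specified independently of a domain, so it matters how their predictions change as the domain grows. Weitk\"amper showed that probabilities in relational logistic regression converge if the weights are scaled with the domain size, and gave an algorithm for the limits. We extend this theorem from the limit to a complete expansion in the inverse domain size, and from scaled to unscaled weights. The first $m$ terms, which we compute by a finite recursion, approximate the joint distribution of any $k$ ground atoms on a domain of size $n$ to within $(C(k+m)/n)^m$. This bound holds for relations of any arity, is optimal up to the constant $C$, and is exponentially small in $n$ for a suitable $m$. In scaled models the $k$ atoms can also be sampled exactly, on every domain, in expected time $O(k)$. If some or all weights of a single-sorted model are unscaled, the expansion holds on an open set of weights of full measure. At the remaining weights, limits always exist in monadic signatures. With a binary relation they can fail to exist, and in general they cannot be computed even where they do exist.
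\end{abstract}

\subsubsection*{Keywords}
Relational logistic regression, Scaling by domain size, Convergence laws, Asymptotic expansions, Exact sampling

\section{Introduction}

A model in statistical relational artificial intelligence is a template that can be grounded over any finite domain. Grounding becomes expensive as the domain grows, and one would like to replace it by a computation that does not involve the domain at all. Projective models allow this, since their query probabilities are independent of the domain size. However, the projective fragments of the usual formalisms do not let an individual depend on the population as a whole (Jaeger and Schulte, 2018).

Relational logistic regression (RLR), due to Kazemi et al.\ (2014), expresses such dependencies by weighted counts. Weitk\"amper (2021) replaced the counts by proportions and called the result Domain-size Aware RLR (DA-RLR). His main theorem states that query probabilities and proportions in a DA-RLR converge, and that a recursive algorithm computes the limits. It does not say how close the limit is to the probability on a given domain, or how to improve on it. Nor does it cover ordinary RLRs, or the mixed RLRs proposed in the same paper, which use both counts and proportions.

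\subsection{Aims of the Paper}

We pursue three aims. First, we extend the algorithm so that it computes any number $m$ of terms of an expansion in the inverse domain sizes. Theorem \ref{thm:main} bounds its error on any query with $k$ ground atoms by
\[
\left(\frac{C(k+m)}{n}\right)^{m},
\]
where $n$ is the size of the smallest sort and $C$ depends only on the model. Thus the original algorithm has error $O(k/n)$, while the extended one reaches $e^{-cn}$, even for queries whose size is a small multiple of $n$. A model with two relation symbols shows that the bound is optimal.

Second, we show that a main computational benefit of projective models is available without projectivity. Any $k$ ground atoms of a DA-RLR can be sampled from their exact distribution by inspecting $O(k)$ atoms on average, whatever the domain (Proposition \ref{prop:sampler}). This sampler is also our main tool for bounding the expansion.

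Finally, we determine what happens without scaling. Theorem \ref{thm:mixed} extends the expansion to single-sorted ordinary and mixed RLRs for almost all weights, and it yields the same for first-order queries. Propositions \ref{prop:negative} and \ref{prop:monadic} treat the exceptional weights.

\subsection{Prior Research on Asymptotic Probabilities}

Jaeger (1998) proved a convergence law for a class of relational Bayesian networks. The theorem of Weitk\"amper (2021) has since been generalised in two ways. Weitk\"amper (2024) replaced the sigmoid by continuous functions of proportions, obtaining functional lifted Bayesian networks, and showed that convergence is uniform in the parameters. Koponen and Weitk\"amper (2023, 2024) eliminated wide classes of aggregation functions asymptotically, in both models and queries. These theorems identify limits, but give neither correction terms nor optimal rates. We require the functions to be analytic, which includes every DA-RLR.

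For unscaled RLRs, Poole et al.\ (2014) analysed particular classes of models. Koponen (2020) proved convergence for networks with thresholds on proportions, provided that the thresholds avoid certain critical values, and Adam-Day et al.\ (2023) used a non-vanishing condition for graph neural networks with sum aggregation. Our condition on the weights follows this idea. Benedikt and Zhukovskii (2026) proved concentration for terms with sums on Erd\H{o}s--R\'enyi graphs, for a class of connectives that excludes cancellation between large terms. Haber et al.\ (2025) showed that comparing cardinalities lets one express arithmetic in a random graph, and Proposition \ref{prop:negative} adapts that phenomenon to RLRs.

\subsection{Expansions and Exact Sampling}

The closest quantitative results concern mean-field particle systems. Del Moral et al.\ (2009) obtained expansions in $1/n$ by counting coalescences in genealogical trees, and Chassagneux et al.\ (2022) combined such expansions with extrapolation. For $k$ out of $n$ diffusions with pairwise interaction, Lacker (2023) proved the rate $k/n$. Hess-Childs and Rowan (2023) proved the rate $(k/n)^m$ for each fixed $m$, with a constant depending on $m$ and for $k$ up to order $n^{2/3}$. In these systems, states belong to single particles and the limit is a product measure. In a relational model they belong to overlapping tuples and remain dependent in the limit.

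Our proofs use several further ideas from the literature. Simulating an $f(p)$-coin from $p$-coins is the Bernoulli factory problem, and Lemma \ref{lem:factory} is a multivariate version of a theorem of Nacu and Peres (2005). Lazy recursive sampling was used for spin systems by Anand and Jerrum (2022), and together with Bernoulli factories by He et al.\ (2022). Bounding the coefficients of an expansion in $1/n$ through its values at integers is the polynomial method of Chen et al.\ (2024). The Fourier basis of a Bayesian network appears in Heidari and Khardon (2025).

\section{Relational Logistic Regression and Analytic Networks}

In this section we fix our notation and describe the models and their limits.

\subsection{Terminology}

We work with a finite multi-sorted relational signature $R_1,\dots,R_H$, listed so that parents precede their children. A ground atom with symbol $R_t$ has \emph{level} $t$, and symbols of arity $0$ are \emph{propositions}. Formulas may contain equality and $\top$. A domain $D$ has $n_s\geq1$ elements of sort $s$, and we put
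\[
n:=\min_s n_s,\qquad h_s:=1/n_s,\qquad h:=(h_s)_s.
\]
For a formula $\psi(\vec x,\vec y)$, let $\hat\psi(\vec a)$ be the proportion of sort-appropriate tuples $\vec b$ for which $\psi(\vec a,\vec b)$ holds, and let $|\psi(\vec a,\vec y)|$ be their number. If $\vec y$ is empty, both are the truth value of $\psi(\vec a)$.

For a set or tuple $E$ of elements, $\At(E)$ is the set of ground atoms whose arguments all lie in $E$. For an atom $\alpha=R(\vec a)$ we write $\At(\alpha):=\At(\vec a)$. A set $K$ of atoms is \emph{closed} if $\At(\alpha)\subseteq K$ for all $\alpha\in K$. For a signed measure $\mu$ on $\{0,1\}^K$ we put $\|\mu\|_1:=\sum_x|\mu(x)|$.

\subsection{Analytic Networks}

\begin{definition}
An \emph{analytic network} $T$ labels each symbol $R_t$ with quantifier-free formulas $\psi_i(\vec x,\vec y_i)$, $1\leq i\leq d$, in the earlier symbols, and with a function $f:[0,1]^d\to(0,1)$ that is real analytic on a neighbourhood of the cube. It defines a distribution $\PP_D$ on the structures with domain $D$ as follows. Given the atoms of lower level, the atoms $\alpha=R_t(\vec a)$ are independent and true with probability
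\[
q_\alpha:=f(\hat\psi_1(\vec a),\dots,\hat\psi_d(\vec a)).
\]
A \emph{DA-RLR} is an analytic network in which each $f$ has the form $f(v)=\sig(\sum_iw_iv_i)$, where $\sig(u)=1/(1+e^{-u})$.
\end{definition}

We write $\PP_D^K$ for the joint distribution of the atoms in $K$, assuming always that $D$ contains their arguments. Fix $r\geq1$ bounding the lengths of the tuples $\vec x\vec y_i$, an integer $B\geq1$ bounding $|\At(E)|$ for $|E|\leq r$, and $\kappa>0$ such that every $f$ takes values in $[\kappa,1-\kappa]$. Every set of $k$ atoms then lies in a closed set of at most $Bk$ atoms. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $T$ and, in statements about the proportions of a formula, on that formula.

\begin{example}\label{ex:running}
Our running example has a unary root $R$ with probability $\frac12$ and a child $Q$ of any arity $\nu\geq1$, labelled with $R(y):2$ and $\neg R(y):-2$. If $Z$ is the proportion of elements satisfying $R$ minus the proportion satisfying $\neg R$, then each $Q$-atom has conditional probability $\sig(2Z)=(1+\tanh Z)/2$.
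\end{example}

\subsection{The Limit Distribution}

\begin{definition}
The distribution $\PP_\infty$ on structures with infinite sorts is defined by recursion on the level. For a formula $\psi$ in the symbols treated so far, let $\bar\psi(\vec a)$ be the conditional probability of $\psi(\vec a,\vec b)$ given the atoms on $\vec a$, where the entries of $\vec b$ are distinct and do not occur in $\vec a$. Given the lower levels, the atoms $\alpha=R_t(\vec a)$ are independent and true with probability
\[
p_\alpha:=f(\bar\psi_1(\vec a),\dots,\bar\psi_d(\vec a)).
\]
\end{definition}

This is the recursion of Weitk\"amper (2021), whose generic constants are our elements $\vec b$. The number $p_\alpha$ depends only on the atoms of lower level in $\At(\alpha)$. Hence, for a finite closed set $K$, the marginal $\PP_\infty^K$ is the Bayesian network with the conditional probabilities $p_\alpha$, and it gives every assignment positive probability. For the same reason, conditioning on $\At(\vec a)$ leaves the conditional probabilities of all other atoms unchanged. Being functions of finitely many atoms, $\bar\psi(\vec a)$ and $p_\alpha$ can also be evaluated in finite structures, and we put $\Delta_\alpha:=q_\alpha-p_\alpha$.

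For a signed measure $\mu$ on $\{0,1\}^K$, let $\|\mu\|_2$ be the norm in $L^2(\PP_\infty^K)$ of its density $\mu/\PP_\infty^K$. Then $\|\mu\|_1\leq\|\mu\|_2$.

\section{Fluctuations around the Limit}

In this section we replace the law of large numbers by two quantitative estimates. We use the sub-Gaussian norm
\[
\|Y\|_*:=\inf\{\lambda>0:\E\exp(Y^2/\lambda^2)\leq2\},
\]
with the expectation taken under $\PP_D$. We also use the inequality of McDiarmid (1989). If $F$ is a function of independent variables and changing the $i$-th variable changes $F$ by at most $\delta_i$, then $|F-\E F|\geq\varepsilon$ has probability at most $2\exp(-2\varepsilon^2/\sum_i\delta_i^2)$. In particular, $\|F-\E F\|_*^2\leq C\sum_i\delta_i^2$.

\begin{lemma}\label{lem:conc}
For every quantifier-free $\psi$ and all $D$ and $\vec a$, we have $\|\hat\psi(\vec a)-\bar\psi(\vec a)\|_*\leq C/\sqrt n$. Moreover, $\|\Delta_\alpha\|_*\leq C/\sqrt n$ for every atom $\alpha$.
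\end{lemma}

\begin{proof}
Since each $f$ is Lipschitz, the first claim for formulas of level below $t$ implies the second for atoms of level $t$. We prove the first by induction on the highest level $t$ in $\psi$. By linearity, it then also holds for real linear combinations of such formulas. If $t=0$, then $\psi$ contains only equalities. The claim follows because all but a proportion $C/n$ of the tuples $\vec b$ have distinct entries outside $\vec a$.

For $t\geq1$, let $\mathcal F$ be generated by the atoms of level below $t$ and the atoms of level $t$ in $\At(\vec a)$. Given $\mathcal F$, the other atoms of level $t$ are independent. Suppose that such an atom has $j\geq1$ distinct arguments outside $\vec a$, of sorts $s_1,\dots,s_j$. Changing it changes $\hat\psi(\vec a)$ by at most $Ch_{s_1}\cdots h_{s_j}$, and there are at most $Cn_{s_1}\cdots n_{s_j}$ atoms of this kind. The squared changes therefore sum to at most $C/n$, and
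\[
\|\hat\psi(\vec a)-\E[\hat\psi(\vec a)\mid\mathcal F]\|_*\leq C/\sqrt n.
\]

For an assignment $u$ to the atoms of level $t$ in $\At(\vec a)$, let $g_u(\vec a,\vec b)$ be the probability of $\psi(\vec a,\vec b)$ when these atoms are set to $u$ and every other atom $\beta$ of level $t$ is drawn with probability $p_\beta$. This is a linear combination of formulas of lower level, and only finitely many such combinations occur. If $U$ is the actual assignment, then $\bar g_U(\vec a)=\bar\psi(\vec a)$. The difference between $\E[\hat\psi(\vec a)\mid\mathcal F]$ and $\hat g_U(\vec a)$ is at most the average over $\vec b$ of $\sum_\beta|\Delta_\beta|$, where $\beta$ ranges over the atoms of level $t$ in $\psi(\vec a,\vec b)$. Finally,
\[
|\hat g_U(\vec a)-\bar g_U(\vec a)|\leq\sum_u|\hat g_u(\vec a)-\bar g_u(\vec a)|.
\]
Both errors have norm at most $C/\sqrt n$ by the induction hypothesis and the triangle inequality.
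\end{proof}

\begin{lemma}\label{lem:density}
Let $K$ be a closed set of $k$ atoms. Then $\|\PP_D^K-\PP_\infty^K\|_1\leq Ck/\sqrt n$. If $n\geq Ck$, then $\|\PP_D^K\|_2\leq2$.
\end{lemma}

\begin{proof}
Let $\QQ$ be defined like $\PP_D$, but with $p_\alpha$ in place of $q_\alpha$ for $\alpha\in K$. As $K$ is closed, the marginal of $\QQ$ on $K$ is $\PP_\infty^K$. Generate both structures atom by atom, in order of level, from the same uniform variables. They can first differ only at some $\alpha\in K$, and do so with probability at most $\E|\Delta_\alpha|$. Lemma \ref{lem:conc} gives the first claim.

The density of $\PP_D$ with respect to $\QQ$ is $\Lambda=\prod_{\alpha\in K}\lambda_\alpha$, where $\lambda_\alpha$ is $q_\alpha/p_\alpha$ if $\alpha$ is true and $(1-q_\alpha)/(1-p_\alpha)$ otherwise. Given the preceding atoms, $\lambda_\alpha$ has $\QQ$-mean $1$, and $|\lambda_\alpha-1|\leq|\Delta_\alpha|/\kappa$. Hence
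\[
M_\alpha:=\E[\lambda_\alpha^2\mid\text{preceding atoms}]=\E_\QQ[\lambda_\alpha^3\mid\text{preceding atoms}]\leq1+4\kappa^{-3}\Delta_\alpha^2 .
\]
The product $\prod_\alpha\lambda_\alpha^2/M_\alpha$ has $\PP_D$-mean $1$. The inequalities of Jensen and Cauchy--Schwarz now give
\[
\|\PP_D^K\|_2^4\leq(\E_\QQ\Lambda^2)^2=(\E\Lambda)^2\leq\E\prod_{\alpha\in K}M_\alpha\leq\frac1k\sum_{\alpha\in K}\E\exp(4\kappa^{-3}k\Delta_\alpha^2).
\]
For $n\geq Ck$, the last expression is at most $2$ by Lemma \ref{lem:conc}.
\end{proof}

\section{Sampling without Grounding}

We now construct a sampler that sees the domain only through uniform random draws. Its output depends on the domain size only because a draw may repeat an earlier element, and counting these repetitions will give the expansion.

\subsection{The Sampler}

Let $\E_v$ denote expectation over a $d\times N$ array of independent bits, in which the bits of row $i$ have mean $v_i$.

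\begin{lemma}\label{lem:factory}
For each function $f$ of $T$ there are a probability distribution $(\mu_N)_{N\geq0}$ with exponential tails and functions $u_N:\{0,1\}^{d\times N}\to[0,1]$ such that $f(v)=\sum_N\mu_N\E_vu_N$ on $[0,1]^d$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the closed $\delta$-neighbourhood of $[0,1]$ in $\mathbb C$, with $\delta$ so small that $f$ is holomorphic near $\Omega^d$. For $\zeta\in\partial\Omega$, let $\omega$ be the conjugate of the outer unit normal, and put $\theta:=\delta\omega/(1+\delta)^2$. For $v\in[0,1]$ we have $\mathrm{Re}\,\omega(\zeta-v)\geq\delta$ and $|\zeta-v|\leq1+\delta$, so
\[
|1-\theta(\zeta-v)|^2\leq1-\delta^2/(1+\delta)^2=:\rho^2 .
\]
With independent bits $Y_l$ of mean $v$, the geometric series gives
\[
\frac1{\zeta-v}=\theta\sum_{j\geq0}\E\prod_{l=1}^j\bigl(1-\theta(\zeta-Y_l)\bigr),
\]
and the $j$-th product has modulus at most $\rho^j$. Insert this into Cauchy's formula in each variable, collect the terms with $j_1+\dots+j_d=N$, and take real parts. We obtain $f(v)=\sum_N\E_vg_N$ with $|g_N|\leq\gamma_N:=C(N+1)^d\rho^N$.

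Choose $N_0$ with $\gamma:=\sum_{N>N_0}\gamma_N<\kappa/2$. For $N>N_0$ write $g_N=\gamma_N(2u_N-1)$, so that $0\leq u_N\leq1$. Then
\[
f(v)=f_0(v)+\sum_{N>N_0}2\gamma_N\E_vu_N,
\]
where $f_0$ is a polynomial with values in $[\kappa-2\gamma,1-\kappa]\subset(0,1-2\gamma)$. The coefficients of a fixed polynomial in the product Bernstein basis of degree $M$ differ by $O(1/M)$ from its values at the grid points, as one checks on monomials. So for large $M$ we have $f_0(v)=(1-2\gamma)\E_vu$ with $u:\{0,1\}^{d\times M}\to[0,1]$. We merge this with the term $N=M$.
\end{proof}

The sampler keeps a table of the atoms it has evaluated. When it is \emph{called} on $\alpha=R_t(\vec a)$, it returns the tabulated value if there is one. Otherwise it proceeds as follows.
\begin{enumerate}
\item Choose $N$ with probability $\mu_N$.
\item For each $i\leq d$, perform $N$ \emph{probes} of $\psi_i$. A probe \emph{draws} a uniform element for each variable of $\vec y_i$, obtaining $\vec b$, calls the sampler on the atoms of $\psi_i(\vec a,\vec b)$, and records the truth value of this formula.
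\item Make $\alpha$ true with the probability that $u_N$ assigns to the recorded values. Tabulate and return the result.
\end{enumerate}

\begin{proposition}\label{prop:sampler}
Call the sampler on a set $K$ of $k$ atoms, in order of level. Its output has distribution $\PP_D^K$. There is $z>1$, depending only on $T$, such that the total number $W$ of probes satisfies $\E z^W\leq2^k$. In particular, $\E W=O(k)$. The bound on $W$ also holds if the uniform draws are replaced by any randomised rule depending on the past.
\end{proposition}

\begin{proof}
Give every ground atom its own independent random tape, and evaluate all atoms level by level. Given the lower levels, the probes of $\psi_i$ return independent bits of mean $\hat\psi_i(\vec a)$. By Lemma \ref{lem:factory}, the resulting structure has distribution $\PP_D$. The sampler computes the same values on $K$, reading each tape at most once.

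Put $G_0(z):=1$ and
\[
G_t(z):=\max\Bigl\{G_{t-1}(z),\ \sum_N\mu_N\bigl(zG_{t-1}(z)^B\bigr)^{dN}\Bigr\},
\]
where $\mu$ and $d$ belong to $R_t$. A probe involves at most $B$ distinct atoms. By induction, if a call of level at most $t$ makes $W'$ probes in total, then the expectation of $z^{W'}$ given the past is at most $G_t(z)$, however the elements are drawn. The exponential tails imply $G_t(z)\to1$ as $z\downarrow1$. We choose $z>1$ with $G_H(z)\leq2$.
\end{proof}

\begin{remark}
For a DA-RLR one can use an explicit procedure, essentially the exponential Bernoulli race of Dughmi et al.\ (2017). Propose a truth value by a fair coin. For each weight $w_i$ whose sign opposes the proposal, probe $\psi_i$ a $\mathrm{Poisson}(|w_i|)$ number of times. Accept if all these probes return false, and otherwise start again. The odds of returning true are $\exp(\sum_iw_i\hat\psi_i(\vec a))$, and each round accepts with probability at least $\exp(-\sum_i|w_i|)$. Counting draws and table look-ups as single steps, the expected time is $O(k)$.
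\end{remark}

\subsection{Expanding in the Inverse Domain Sizes}

\begin{lemma}\label{lem:crude}
For every set $K$ of $k\geq1$ atoms there are unique homogeneous polynomials $c_j^K(h)$ of degree $j\geq0$, whose coefficients are signed measures on $\{0,1\}^K$, such that for all $D$ and $m\geq1$
\[
\err_m:=\Bigl\|\PP_D^K-\sum_{j<m}c_j^K(h)\Bigr\|_1\leq C^k\Bigl(\frac{Cm}{n}\Bigr)^m .
\]
They are compatible with marginalisation to subsets of $K$, and $c_0^K=\PP_\infty^K$.
\end{lemma}

\begin{proof}
Call an element \emph{known} if it occurs in $K$ or has been drawn before. If $v$ elements of sort $s$ are known, a draw of that sort returns each of them with probability $h_s$, and a new element with probability $1-vh_s$. The identity of the new element is immaterial. We split these cases into formal outcomes. One is \emph{unmarked}: it returns a new element and has weight $1$. For each known element of sort $s$ there are two \emph{marked} outcomes with that element as their \emph{target}. One returns the target and has weight $h_s$, and the other returns a new element and has weight $-h_s$.

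A \emph{run} is a complete record of the choices of the sampler, with formal outcomes for the draws. Its weight is the product of the weights of its draws and the probabilities of its other choices. Let $F_W(h)$ be the signed measure that assigns to $x$ the total weight of the finitely many runs with $W$ probes and output $x$. It is a polynomial in $h$, and its part of degree $j$ comes from the runs with $j$ marks. If $h$ belongs to an actual domain, then $F_W(h)(x)$ is the probability of $W$ probes and output $x$. Runs that exceed the domain cancel, since they produce a factor $1-n_sh_s$. Thus
\[
\PP_D^K=\sum_WF_W(h),\qquad\|F_W(h)\|_1\leq2^kz^{-W}.
\]

Let $F_W^+(\eta)$ be the sum of the absolute weights of all runs with $W$ probes when every $h_s$ equals $\eta\geq0$. Such a run has at most $rW$ draws and at most $r(k+W)$ known elements. Dividing the absolute weights at each draw by their sum $1+2v\eta$ gives a randomised rule for drawing. Proposition \ref{prop:sampler} therefore yields
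\[
F_W^+(\eta)\leq2^kz^{-W}e^{A_W\eta},\qquad A_W:=2r^2(k+W)^2.
\]
Take $\eta:=m/A_W$. The norms of the coefficients of degree $m$ in $F_W$ sum to at most
\[
\eta^{-m}F_W^+(\eta)\leq b_{W,m}:=2^kz^{-W}(eA_W/m)^m,
\]
and
\[
\sum_Wb_{W,m}\leq(2z)^k(2er^2/m)^m\sum_{l\geq0}z^{-l}l^{2m}\leq C^k(Cm)^m .
\]
So the parts of degree $j$ of the $F_W$ are absolutely summable over $W$, and we define $c_j^K$ as their sum.

Next we bound the part of $F_W(h)$ of degree at least $m$. If $1/n\leq\eta$, its norm is at most $(n\eta)^{-m}F_W^+(\eta)\leq b_{W,m}n^{-m}$. If $1/n>\eta$, then $b_{W,m}n^{-m}$ bounds both $\|F_W(h)\|_1$ and the norm of the part of degree below $m$. In either case we obtain the bound $2b_{W,m}n^{-m}$, and summing over $W$ proves the inequality.

Letting all sorts grow in fixed rational ratios shows that the inequality determines each $c_j^K$ at all positive rational points. This gives uniqueness, and hence compatibility with marginalisation. Lemma \ref{lem:density} identifies $c_0^K$.
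\end{proof}

The factor $C^k$ makes this bound unsuitable for large queries. We will remove it using the fact that $j$ marks can link only $O(j)$ atoms of the query.

\begin{lemma}\label{lem:local}
Let $K$ be closed and $j\geq1$. The density with respect to $\PP_\infty^K$ of each coefficient of $c_j^K$ is a linear combination of functions that each depend only on a closed set of at most $3Bj$ atoms.
\end{lemma}

\begin{proof}
Divide a run into \emph{blocks}, one for the evaluation of each $\alpha\in K$. Since $K$ is processed in order of level, every atom of $K$ that is called by a probe is already tabulated. We name each new element by its block and its position in that block. A block is \emph{active} if it contains a marked draw or creates the target of one. A run with $j$ marks has at most $2j$ active blocks.

An element created in one block can enter another only as the target of a marked draw. So the elements created in an inactive block $\alpha$ occur nowhere else. Every atom called in that block either contains one of them or lies in $\At(\alpha)\subseteq K$. The block therefore interacts with the rest of the run only through the values of atoms of $K$.

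Let $\sigma_\alpha(x)$ be the total weight of the unmarked records of block $\alpha$ in which the values read and returned for atoms of $K$ agree with $x$. It depends only on $\At(\alpha)$. Summing over the inactive blocks separately gives
\[
c_j^K(h)(x)=\sum_{(A,\omega)}\mathrm{weight}(\omega)\,1_{\omega\text{ agrees with }x}\prod_{\alpha\in K\setminus A}\sigma_\alpha(x),
\]
where $A$ is the set of active blocks and $\omega$ is their joint record, which has $j$ marks. For $j=0$ the same identity reads $\PP_\infty^K=\prod_{\alpha\in K}\sigma_\alpha$. The density of a summand is thus a multiple of
\[
1_{\omega\text{ agrees with }x}\Big/\prod_{\alpha\in A}\sigma_\alpha(x).
\]

It remains to locate the atoms of $K$ that $\omega$ reads. Let $\beta\in K$ be called by a probe in block $\alpha$. If the probe has no marked draw, the elements it draws are new. The arguments of $\beta$ are then among those of the atom for which the probe was made. We pass to the probe that called that atom and repeat the argument. It follows that the arguments of $\beta$ lie among those of $\alpha$, or among the at most $r$ elements of a probe with a marked draw. So the density depends only on the intersection of $K$ with a union of at most $3j$ sets $\At(E)$, where $|E|\leq r$. This intersection is closed and has at most $3Bj$ atoms. Such functions span a finite-dimensional space, which therefore contains the sum of the series.
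\end{proof}

\section{Asymptotic Probabilities to All Orders}

In this section we give a finite algorithm for the expansion, bound its error, and show that the bound is optimal.

\subsection{The Algorithm}

Fix $m\geq1$. The algorithm takes a real function $g$ of finitely many ground atoms of level at most $t$, such as the indicator function of a query, and returns a polynomial in $h$ of degree below $m$. If $t=0$, then $g$ is constant and is returned. Otherwise let $E$ be the set of elements mentioned in $g$, and proceed in three steps.

\emph{Integration.} Write $g$ as a multilinear polynomial in its atoms of level $t$, and replace each such atom $\alpha$ by $q_\alpha$. This gives the expectation of $g$ conditioned on the lower levels.

\emph{Taylor expansion.} In each $q_\alpha$, replace $f$ by its Taylor polynomial of degree $2m-1$ at the point $(\bar\psi_i(\vec a))_i$. The result is a polynomial in the proportions $\hat\psi_i(\vec a)$, whose coefficients are functions of the atoms of lower level in $\At(E)$.

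\emph{Equality patterns.} Write each product of proportions as an average, over a single tuple of elements, of a product of ground formulas. Group the tuples by the equalities that hold among their entries and with the elements of $E$. Suppose that the tuple has $l_s$ entries of sort $s$ and that $E$ has $v_s$ elements of that sort. A pattern with $j_s$ distinct elements of sort $s$ outside $E$ has frequency
\[
\prod_sh_s^{\,l_s-j_s}\prod_{i=0}^{j_s-1}\bigl(1-(v_s+i)h_s\bigr).
\]
One representative of the pattern gives a function $g'$ of atoms of level below $t$, to which we apply the algorithm again. In functional pseudocode:
\begin{verbatim}
expand (g, 0) = g
expand (g, t) = truncate (sum [ frequency * expand (g', t-1)
       | (frequency, g') in patterns (taylor (integrate (g, t))) ])
/* truncate discards all terms of degree at least m in h */
\end{verbatim}

The first step preserves the expectation, and so does the third, since $\PP_D$ is invariant under permutations of the sorts. The second changes it by $O(n^{-m})$, because Lemma \ref{lem:conc} gives $\E|\hat\psi_i-\bar\psi_i|^{2m}=O(n^{-m})$. By induction the output is $\E g+O(n^{-m})$, with an implied constant depending on $g$ and $m$. By the uniqueness argument in Lemma \ref{lem:crude}, the output equals $\sum_{j<m}\int g\,dc_j^K(h)$.

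\begin{example}
In Example \ref{ex:running}, two distinct $Q$-atoms both hold with probability $(1+\E\tanh^2Z)/4$. For $m=4$ the algorithm returns
\[
\frac14+\frac1{4n}-\frac1{2n^2}+\frac7{4n^3}.
\]
\end{example}

\subsection{The Error of the Algorithm}

We need one elementary fact about interpolation.

\begin{lemma}\label{lem:interp}
Let $I_0,\dots,I_{\ell-1}$ be the Lagrange basis polynomials for the nodes $y_i=\ell/(\ell+i)$, $0\leq i<\ell$. The absolute values of all their coefficients sum to at most $44^\ell$.
\end{lemma}

\begin{proof}
We have $0<y_i\leq1$ and $|y_i-y_j|\geq|i-j|/(4\ell)$. The sum is therefore at most
\[
\sum_{i<\ell}\frac{(8\ell)^{\ell-1}}{i!\,(\ell-1-i)!}=\frac{(16\ell)^{\ell-1}}{(\ell-1)!}\leq(16e)^\ell.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $T$ be an analytic network, for instance any DA-RLR.
\begin{enumerate}
\item There is a constant $C$ such that for all sets $K$ of $k\geq1$ ground atoms, all $m\geq1$ and all domains $D$,
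\[
\Bigl\|\PP_D^K-\sum_{j<m}c_j^K(h)\Bigr\|_1\leq\Bigl(\frac{C(k+m)}{n}\Bigr)^m .
\]
The same bound holds for the error of the algorithm on any Boolean combination of the atoms in $K$. It is at most $e^{-m}$ if $k\leq m=\lfloor n/(2eC)\rfloor$.
\item For every quantifier-free $\psi$ there is $c>0$ such that for all $D$, $\vec a$ and $\varepsilon>0$,
\[
\PP_D\bigl(|\hat\psi(\vec a)-\bar\psi(\vec a)|\geq\varepsilon\bigr)\leq2e^{-cn\varepsilon^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The second part is Lemma \ref{lem:conc} together with Markov's inequality. For the first we may assume that $K$ is closed, at the cost of replacing $k$ by $Bk$. We identify signed measures with their densities. The main task is to show that
\begin{equation}\label{eq:coeff}
\|c_j^K(h)\|_2\leq\bigl(C(k+j)/n\bigr)^j\qquad(j\geq1).
\end{equation}

\emph{An orthonormal basis.} For $S\subseteq K$ put
\[
\chi_S:=\prod_{\alpha\in S}\xi_\alpha,\qquad\xi_\alpha(x):=\frac{x_\alpha-p_\alpha}{\sqrt{p_\alpha(1-p_\alpha)}} .
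\]
Under $\PP_\infty^K$, each $\xi_\alpha$ has mean $0$ and variance $1$ given the preceding atoms. Integrating out the atoms from last to first shows that the $\chi_S$ are orthonormal. By counting dimensions, those with $S\subseteq K'$ form a basis of the functions of any closed subset $K'$. Furthermore, $|\chi_S|\leq\kappa^{-|S|}$, and $\chi_S$ depends on at most $B|S|$ atoms.

Fix $j\geq1$, put $\ell:=3Bj$, and let $\Pi$ be the orthogonal projection onto the span of the $\chi_S$ with $|S|\leq\ell$. By Lemma \ref{lem:local}, $\Pi c_j^K=c_j^K$. So $c_j^K$ is the part of degree $j$ of the polynomial
\[
G(h):=\sum_{i<\ell}\Pi c_i^K(h).
\]

\emph{A bound for $G$ on large domains.} Let $|S|\leq\ell$. Applying Lemma \ref{lem:crude} only to the atoms on which $\chi_S$ depends, we find
\[
\Bigl|\int\chi_S\,d\Bigl(\PP_D^K-\sum_{i<\ell}c_i^K(h)\Bigr)\Bigr|\leq\kappa^{-\ell}C^{B\ell}\Bigl(\frac{C\ell}n\Bigr)^\ell\leq\Bigl(\frac{C_1\ell}n\Bigr)^\ell .
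\]
There are at most $\binom{k+\ell}{\ell}\leq(e(k+\ell)/\ell)^\ell$ such sets $S$, and hence
\[
\|\Pi\PP_D^K-G(h)\|_2\leq\bigl(eC_1(k+\ell)/n\bigr)^\ell .
\]
By Lemma \ref{lem:density}, there is therefore a constant $C_0\geq r$ such that $\|G(h)\|_2\leq3$ whenever the $n_s$ are integers of size at least $C_0(k+\ell)$.

\emph{Interpolation.} Choose an integer $L$ with $C_0(k+\ell)\leq L\ell\leq(C_0+1)(k+\ell)$, and regard $G$ as a polynomial in the variables $L\ell h_s$. Its degree is below $\ell$. The sizes $n_s=L(\ell+i)$, $0\leq i<\ell$, correspond to the nodes of Lemma \ref{lem:interp}. Interpolating in each of the boundedly many variables shows that the norms of the coefficients of $G$ sum to at most $C^\ell$. Its part of degree $j$ thus satisfies $\|c_j^K(h)\|_2\leq C^\ell(L\ell/n)^j$ for every domain. As $\ell=3Bj$, this is (\ref{eq:coeff}).

\emph{Summation.} If $m\geq k$, then Lemma \ref{lem:crude} already gives $\err_m\leq(Cm/n)^m$. Let $m<k$. By this case and (\ref{eq:coeff}), there is a constant $C_2$ such that $\theta:=C_2k/n$ satisfies $\err_k\leq\theta^k$ and $\|c_j^K(h)\|_1\leq\theta^j$ for $0\leq j<k$. If $\theta\leq\frac12$, then
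\[
\err_m\leq\sum_{j=m}^{k-1}\|c_j^K(h)\|_1+\err_k\leq2\theta^m .
\]
If $\theta>\frac12$, then $\err_m\leq1+\sum_{j<m}\theta^j\leq(m+1)(2\theta)^m\leq(4\theta)^m$.
\end{proof}

The case $m=1$ contains the convergence of probabilities proved by Weitk\"amper (2021). If $\vec a$ is empty, then $\bar\psi$ is his limiting proportion given the values of the propositions. By the Borel--Cantelli lemma, $\hat\psi-\bar\psi=O(\sqrt{\log n/n})$ almost surely along any sequence of domains with strictly increasing $n$, however the structures are coupled.

\subsection{Optimality}

\begin{proposition}\label{prop:lower}
In Example \ref{ex:running}, let $K$ consist of $k\geq2$ atoms with symbol $Q$. Then for all $m\geq1$ and all $D$,
\[
\err_m+\err_{m+1}\geq\|c_m^K(h)\|_1\geq\Bigl(\frac{k+m}{61n}\Bigr)^m .
\]
\end{proposition}

\begin{proof}
The first inequality is the triangle inequality. Write $c_m^K(h)=\gamma_mh^m$. The measure $\PP_\infty^K$ is uniform, and $\int\chi_S\,d\PP_D^K=\E\tanh^{|S|}Z$, where $Z$ is the mean of $n$ independent uniform signs. This is $O(h^{|S|/2})$, and for $|S|=2m$ it is asymptotic to $(2m-1)!!\,h^m$. So $\gamma_m$ has Fourier degree at most $2m$, and each of its coefficients of degree $2m$ is $(2m-1)!!\geq(m/e)^m$.

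A function $g$ of degree at most $l$ on the uniform cube satisfies $\|g\|_2\leq e^l\|g\|_1$ (O'Donnell, 2014, Theorem 9.22). For $k\geq2m$ we conclude that
\[
\|\gamma_m\|_1\geq e^{-2m}\binom k{2m}^{1/2}\Bigl(\frac me\Bigr)^m\geq\Bigl(\frac k{2e^3}\Bigr)^m\geq\Bigl(\frac{k+m}{61}\Bigr)^m .
\]

For $k<2m$ we use a single set $S$ of size $2$. We have $1-\tanh^2u=\sum_i(-1)^is_iu^{2i}$, where $s_i$ are the Taylor coefficients of $\sec^2u=\sum_{l\in\mathbb Z}(u-(l+\frac12)\pi)^{-2}$. The two poles closest to $0$ give $s_i\geq(2/\pi)^{2i}$ for $i\geq1$. Moreover, $-\log\cos u=\sum_{l\geq1}b_lu^{2l}$ with all $b_l>0$, so that, as power series in $u$,
\[
\E\cos(uZ)=\cos(uh)^{1/h}=\exp\sum_{l\geq1}b_l(-h)^{2l-1}u^{2l}.
\]
Hence each $(-1)^i\E Z^{2i}$ is a polynomial in $-h$ with non-negative coefficients. Only the terms $i\leq m$ contribute to the coefficient of $(-h)^m$ in $1-\E\tanh^2Z$, and they do not cancel. The term $i=m$ alone gives
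\[
\|\gamma_m\|_1\geq s_m(2m-1)!!\geq\Bigl(\frac{4m}{e\pi^2}\Bigr)^m\geq\Bigl(\frac{k+m}{61}\Bigr)^m.\qedhere
\]
\end{proof}

In this example the series $\sum_jc_j^K(h)$ diverges on every domain, and one of any two consecutive truncations has error at least $\frac12e^{-23n}$.

\section{Mixed RLR and Extrapolation}

In this section the signature is single-sorted. Some restriction of this kind is needed for unscaled weights, since the limit of a comparison between counts from two sorts depends on their relative growth.

\begin{definition}
In a \emph{mixed RLR}, each weighted formula is designated as scaled or unscaled. The conditional probability of $R_t(\vec a)$ is the sigmoid of its \emph{logit}
\[
\sum_{i\text{ scaled}}w_i\hat\psi_i(\vec a)+\sum_{i\text{ unscaled}}w_i|\psi_i(\vec a,\vec y_i)|.
\]
In an \emph{ordinary RLR} all formulas are unscaled.
\end{definition}

As in Weitk\"amper (2021), the tuple $\vec y_i$ may contain variables that do not occur in $\psi_i$. Each of these multiplies the count by $n$.

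\subsection{Regular Weights}

For almost all weights, a mixed RLR turns out to be exponentially close to a family of relations that are defined without quantifiers in a DA-RLR.

\begin{theorem}\label{thm:mixed}
Fix the formulas of a mixed RLR $T$. There is an open set of \emph{regular} weights, whose complement has Lebesgue measure zero, for which the following hold.
\begin{enumerate}
\item There are a DA-RLR $T^*$ and quantifier-free formulas $\theta_1,\dots,\theta_H$ such that the structure they define in a random $T^*$-structure can be coupled to agree with a random $T$-structure with probability at least $1-Ce^{-cn}$.
\item Both bounds of Theorem \ref{thm:main} hold for $T$, with the factor $2$ in the second replaced by a constant. The polynomials and limiting proportions are obtained by substituting $\theta_t$ for $R_t$ and computing in $T^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
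We construct $T^*$, with symbols $R_t^*$, and the formulas $\theta_t$ by induction on $t$. Suppose that this has been done below level $t$, and substitute the earlier formulas $\theta$ into the labels of $R_t$. Up to an error $Ce^{-cn}$ we may generate $R_t$ from the $T^*$-structure built so far. By the \emph{type} $\tau$ of $\vec a$ we mean its equality pattern together with the values of the atoms on $\vec a$ in that structure.

For unscaled $i$, split the counted tuples by their equality pattern over $\vec a$. This gives
\[
|\psi_i(\vec a,\vec y_i)|=\sum_{j\geq0}n^j\sum_{\varphi\in\Phi_{ij}}\hat\varphi(\vec a),
\]
where $\Phi_{ij}$ is a finite family of quantifier-free formulas $\varphi(\vec x,y_1,\dots,y_j)$, each asserting that $y_1,\dots,y_j$ are distinct and lie outside $\vec x$. Put $\pi_{ij}(\tau):=\sum_{\varphi\in\Phi_{ij}}\bar\varphi(\vec a)$. The limit distribution of $T^*$ gives every finite assignment positive probability. So $\pi_{ij}(\tau)=0$ exactly if no $\varphi\in\Phi_{ij}$ is consistent with $\tau$, and then the corresponding counts vanish in every structure.

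Call $\tau$ \emph{free} if $\pi_{ij}(\tau)=0$ for all unscaled $i$ and all $j\geq1$. Otherwise let $J\geq1$ be the largest $j$ for which some $\pi_{ij}(\tau)$ is positive, and put
\[
\Gamma(\tau):=\sum_{i\text{ unscaled}}w_i\pi_{iJ}(\tau).
\]
The weights are regular up to level $t$ if they are regular below it and $\Gamma(\tau)\neq0$ for all types that are not free. We label $R_t^*$ with the scaled terms and the terms with $j=0$. The latter have no aggregated variables, so this is a DA-RLR label. Let $\theta_t(\vec x)$ say that either the type of $\vec x$ is free and $R_t^*(\vec x)$ holds, or the type is not free and $\Gamma$ is positive.

On tuples of free type, $R_t$ and $R_t^*$ have the same logit, and we couple them to agree. On the other tuples, the logit of $R_t$ divided by $n^J$ is
\[
\sum_{i\text{ unscaled}}w_i\sum_{\varphi\in\Phi_{iJ}}\hat\varphi(\vec a)+O(1/n).
\]
By Theorem \ref{thm:main}(2) and a union bound, this is within $|\Gamma(\tau)|/2$ of $\Gamma(\tau)$ for all such tuples, except with probability $Ce^{-cn}$. The logits then have the sign of $\Gamma(\tau)$ and modulus at least $cn$. So $R_t$ agrees with $\theta_t$ on all these tuples, except with a further probability $n^re^{-cn}$. This completes the induction.

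Near a regular choice of the earlier weights, the earlier formulas $\theta$ are constant, and the $\pi_{ij}(\tau)$ are continuous with a constant pattern of zeros. Regularity is therefore an open condition. For fixed regular earlier weights, the irregular weights at level $t$ lie in finitely many hyperplanes. Fubini's theorem shows that the irregular weights form a null set.

For the second part, any $k$ atoms of the defined structure are functions of at most $Bk$ atoms of $T^*$. We apply Theorem \ref{thm:main} to those and take images of the measures. The limiting proportions depend only on the original relations on $\vec a$, by induction, since earlier symbols enter the labels and the $\pi_{ij}$ only through the formulas $\theta$. The coupling error is absorbed into both bounds, because $e^{-cn}\leq(m/(cn))^m$ for all $m\geq1$ and $e^{-cn}\leq e^{-cn\varepsilon^2}$ for $\varepsilon\leq1$.
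\end{proof}

The construction is effective for computable regular weights, since it needs only the signs of finitely many non-zero computable numbers.

\begin{corollary}
Let $T$ be a single-sorted analytic network or a mixed RLR with regular weights. The probability of any fixed first-order query has an expansion in $1/n$ whose first $m$ terms have error at most $(Cm/n)^m$, where $C$ depends on $T$ and the query.
\end{corollary}

\begin{proof}
The proof of Theorem \ref{thm:mixed} allows analytic nodes, which are simply copied to $T^*$. To eliminate an innermost quantifier $\exists y\,\psi(\vec x,y)$, add a symbol with the unscaled logit $2n|\psi(\vec x,y)|-n$. It agrees with $\exists y\,\psi$ everywhere, except with probability $Ce^{-cn}$. Its weights are regular. Indeed, if $\bar\psi(\vec a)>0$, then $J=2$ and $\Gamma=2\bar\psi(\vec a)$, and otherwise $J=1$ and $\Gamma$ is an odd integer. Repeating this makes the query quantifier-free.
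\end{proof}

\subsection{Exceptional Weights}

Neither the existence of limits nor their computability extends to all weights.

\begin{proposition}\label{prop:negative}
There is an ordinary RLR with integer weights and three symbols, of arities $2$, $1$ and $0$, in which the probability of the proposition does not converge. Furthermore, no algorithm decides whether the asymptotic probability of a proposition in an ordinary RLR with integer weights is $0$ or $1$, even if it is known to be one of the two.
\end{proposition}

\begin{proof}
Let $R$ be a binary root with weight $0$, and put $\deg(x):=|R(x,y)|$. Every integer polynomial in $n$ and $\deg(x_0),\dots,\deg(x_l)$ is an unscaled logit, since a product of counts is the count of a conjunction (Kazemi et al., 2014). For such a polynomial $G$, give $Q(x_0,\dots,x_l)$ the logit $n(1-2G^2)$, and give a proposition $P$ the logit $n(2|Q(\vec y)|-1)$. All these logits have modulus at least $n$. So, with probability tending to $1$, $P$ holds exactly if $G$ vanishes on some tuple.

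The degrees are independent binomial variables. For a fixed integer $i$, each equals $\lfloor n/2\rfloor+i$ with probability of order $n^{-1/2}$, so this value occurs with probability tending to $1$. For $G=2\deg(x_0)-n$, the probability of $P$ thus tends to $1$ along even $n$ and to $0$ along odd $n$. For an integer polynomial $F$ and
\[
G=F\bigl(\deg(x_1)-\deg(x_0),\dots,\deg(x_l)-\deg(x_0)\bigr),
\]
it tends to $1$ if $F$ has an integer zero and to $0$ otherwise. The existence of an integer zero is undecidable (Matiyasevich, 1970).
\end{proof}

The binary relation is necessary for the failure of convergence.

\begin{proposition}\label{prop:monadic}
If all symbols of a mixed RLR have arity at most $1$, then the probability of every ground quantifier-free query converges, for all weights.
\end{proposition}

\begin{proof}
At level $t$, let $N_\tau$ count the elements with assignment $\tau$ to the unary symbols so far. We show by induction that there is a random \emph{state} $\sigma_n$, taking values in a fixed finite set, that determines the propositions and a probability vector $p=p(\sigma_n)$ with two properties. First, with probability tending to $1$, the vector $N$ vanishes outside the support of $p$. Second, if $Z_n:=(N-np)/\sqrt n$, then $(\sigma_n,Z_n)$ converges in distribution to some $(\sigma,Z)$, where $Z$ has a conditional density on the space $V_\sigma$ of vectors with sum $0$ that vanish outside the support of $p$. We allow $V_\sigma=\{0\}$, as is the case at level $0$.

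Fix a state and an assignment $\tau$ in the support of $p$. The logit of the next symbol on an element with assignment $\tau$ is $F_\tau(N/n)+G_\tau(N)+O(1/n)$, where $F_\tau$ and $G_\tau$ are polynomials. For $z\in V_\sigma$ write
\[
G_\tau(np+\sqrt n\,z)=G_\tau(0)+\sum_{j\geq1}n^{j/2}G_{\tau,j}(z).
\]

Suppose first that some $G_{\tau,j}$ is not identically zero, and take the largest such $j$. Then $G_{\tau,j}(Z)\neq0$ almost surely. With probability tending to $1$, the logit has the sign of $G_{\tau,j}(Z_n)$ and modulus at least $n^{1/4}$, and all elements with assignment $\tau$ receive the corresponding truth value. We add this sign to the state. Joint convergence is preserved by the continuous mapping theorem, and conditioning on the sign preserves the existence of a density.

Otherwise the class splits binomially, with a probability that is a smooth $(0,1)$-valued function of $N/n$ up to $O(1/n)$. By the central limit theorem and a first-order Taylor expansion, the normalised count of one part converges to a linear function of $Z$ plus an independent non-degenerate Gaussian variable. These variables are independent for different $\tau$. The new limit vector is the image of $Z$ and these variables under a linear bijection onto the new space, and so it has a density.

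A proposition is treated in the same way. It is either determined by a sign or asymptotically independent of $Z_n$ given the state, and we add its value to the state. This completes the induction, and shows that the propositions and $N/n$ converge jointly in distribution. Given these, the probability of a ground query is, by symmetry, a polynomial in $N/n$ up to $O(1/n)$.
\end{proof}

\subsection{Subdomains and Extrapolation}

We close with two consequences for transferring predictions between domains. Let $T$ be a single-sorted analytic network or a mixed RLR with regular weights, and write $\PP_n$ for $\PP_D$ and $\PP_\infty$ for the limit. The first consequence says how large a random sample of the population can be while still following the limit distribution.

\begin{corollary}
Let $\nu\geq1$ be the largest arity in $T$. The distribution of the substructure on $v$ elements is within $Cv^\nu/n$ of its limit in total variation. In Example \ref{ex:running}, this distance tends to $0$ if and only if $v=o(n^{1/\nu})$.
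\end{corollary}

\begin{proof}
The upper bound is the case $m=1$, with $k\leq Hv^\nu$. In the example, Proposition \ref{prop:lower} and the case $m=2$ give
\[
\err_1\geq\frac{k+1}{61n}-\Bigl(\frac{C(k+2)}n\Bigr)^2\geq\frac k{122n}
\]
for any $k$ atoms with symbol $Q$, provided that $2\leq k\leq cn$. We apply this to $\min(v^\nu,\lfloor cn\rfloor)$ such atoms of the substructure.
\end{proof}

The second is a form of Richardson extrapolation. For a fixed query, domains of size $O(\log(1/\varepsilon))$ determine its probability on all larger domains to within $\varepsilon$.

\begin{corollary}
There is an integer $L$, depending only on $T$, with the following property. Let $|K|\leq m$, and let $I_i$ be the polynomials of Lemma \ref{lem:interp} for $\ell=m$. Then for all $n\geq Lm$, including $n=\infty$,
\[
\Bigl\|\PP_n^K-\sum_{i<m}I_i(Lm/n)\,\PP^K_{L(m+i)}\Bigr\|_1\leq2^{-m}.
\]
\end{corollary}

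\begin{proof}
The interpolation formula is exact for $\sum_{j<m}c_j^K(h)$. On each domain involved, the remainder has norm at most $(2C/L)^m$. The total error is thus at most $(1+44^m)(2C/L)^m$, and we take $L\geq\max(r,180C)$.
\end{proof}

This corollary concerns exact probabilities. Errors in the values on the small domains may be amplified by a factor of up to $44^m$.

\section{Conclusion}

The asymptotic probability of a query in a DA-RLR is the first term of an expansion that can be computed by a finite recursion and that approximates the true probability with exponentially small error. We have determined the optimal dependence of the error on the domain size, the query size and the number of terms. Scaling is not needed for any of this at almost all weights of a single-sorted model. What scaling secures is that the result holds at every weight, and that exact sampling takes an expected time independent of the domain.

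Our constants are not optimised. They grow quickly with the depth of the network and the size of the weights, and for mixed RLRs they deteriorate near the exceptional set. It would be useful to know their true dependence on these parameters, and to describe the transition between the different limits on either side of an exceptional weight.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adam-Day, S., Iliant, T.M., Ceylan, \.I.\.I. (2023). Zero-one laws of graph neural networks. NeurIPS.

Anand, K., Jerrum, M. (2022). Perfect sampling in infinite spin systems via strong spatial mixing. \emph{SIAM J. Comput.} 51.

Benedikt, M., Zhukovskii, M. (2026). A logical approach to concentration. arXiv:2602.17752.

Chassagneux, J.-F., Szpruch, L., Tse, A. (2022). Weak quantitative propagation of chaos via differential calculus on the space of measures. \emph{Ann. Appl. Probab.} 32.

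Chen, C.-F., Garza-Vargas, J., Tropp, J.A., van Handel, R. (2024). A new approach to strong convergence. arXiv:2405.16026.

Del Moral, P., Patras, F., Rubenthaler, S. (2009). Tree based functional expansions for Feynman--Kac particle models. \emph{Ann. Appl. Probab.} 19.

Dughmi, S., Hartline, J., Kleinberg, R., Niazadeh, R. (2017). Bernoulli factories and black-box reductions in mechanism design. STOC.

Haber, S., Hershko, T., Mirabi, M., Shelah, S. (2025). First-order logic with equicardinality in random graphs. CSL.

He, K., Wang, C., Yin, Y. (2022). Sampling Lov\'asz local lemma for general constraint satisfaction solutions in near-linear time. arXiv:2204.01520.

Heidari, M., Khardon, R. (2025). Learning DNF through generalized Fourier representations. COLT.

Hess-Childs, E., Rowan, K. (2023). Higher-order propagation of chaos in $L^2$ for interacting diffusions. arXiv:2310.09654.

Jaeger, M. (1998). Convergence results for relational Bayesian networks. LICS.

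Jaeger, M., Schulte, O. (2018). Inference, learning, and population size: projectivity for SRL models. StarAI Workshop.

Kazemi, S.M., Buchman, D., Kersting, K., Natarajan, S., Poole, D. (2014). Relational logistic regression. KR.

Koponen, V. (2020). Conditional probability logic, lifted Bayesian networks, and almost sure quantifier elimination. \emph{Theoret. Comput. Sci.} 848.

Koponen, V., Weitk\"amper, F. (2023). Asymptotic elimination of partially continuous aggregation functions in directed graphical models. \emph{Inform. and Comput.} 293, 105061.

Koponen, V., Weitk\"amper, F. (2024). On the relative asymptotic expressivity of inference frameworks. \emph{Log. Methods Comput. Sci.} 20(4).

Lacker, D. (2023). Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. \emph{Probab. Math. Phys.} 4.

Matiyasevich, Y. (1970). Enumerable sets are Diophantine. \emph{Dokl. Akad. Nauk SSSR} 191.

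McDiarmid, C. (1989). On the method of bounded differences. \emph{Surveys in Combinatorics}, Cambridge University Press.

Nacu, \c{S}., Peres, Y. (2005). Fast simulation of new coins from old. \emph{Ann. Appl. Probab.} 15.

O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

Poole, D., Buchman, D., Kazemi, S.M., Kersting, K., Natarajan, S. (2014). Population size extrapolation in relational probabilistic modelling. SUM.

Weitk\"amper, F. (2021). Scaling the weight parameters in Markov logic networks and relational logistic regression models. Preprint; published in \emph{Machine Learning} 114, 85 (2025).

Weitk\"amper, F. (2024). Probabilities of the third type: statistical relational learning and reasoning with relative frequencies. \emph{J. Artif. Intell. Res.}; arXiv:2202.10367.

\endgroup
\end{document}
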